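\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\err}{err}

\title{The Optimal Norm of Universal and Transferable\\ Adversarial Perturbations for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
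\maketitle

\begin{abstract}
Concentration of measure explains why every classifier on high-dimensional Gaussian data has small adversarial perturbations, but those perturbations are tailored to the input. We prove that perturbations depending on neither the input nor the classifier are also unavoidable, and we determine their norm. For every classification task with standard Gaussian inputs in $\R^d$, there is a random vector, independent of the input and its label, whose addition reduces \emph{every} classifier to within $\epsilon$ of the accuracy of a constant guess. Its norm, relative to that of the input, is
\[
O\Big(\sqrt{\ln(1/\epsilon)\,\ln\ln d\,/\ln d}\Big).
\]
This holds for all architectures and training procedures, including those that know the distribution of the attack. The result extends to other norms and to polynomially many tasks at once. The rate is optimal up to an absolute constant: we give a two-layer ReLU network of polynomial width that withstands all universal perturbations smaller by a constant factor, even those designed for that network alone.
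\end{abstract}

\section{Introduction}

Adversarial perturbations \citep{szegedy} often work far beyond the setting for which they were computed. One vector can fool a network on most inputs, in which case it is called \emph{universal} \citep{uap}. It can also fool other networks, in which case it is said to \emph{transfer}. A perturbation with both properties lets an adversary act without seeing the input or the model. It is natural to ask whether small perturbations of this kind reflect a flaw in current models, or whether no model can avoid them.

For perturbations that may depend on the input, the answer is known. Isoperimetry makes every nontrivial classifier vulnerable when the data are Gaussian or similarly concentrated \citep{fawzi,mahloujifar,shafahi}. \citet{fawzi} also show that two accurate classifiers share such perturbations. These arguments move each point towards a nearby part of the decision boundary, so they do not produce a vector that serves many points.

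Results on universal perturbations have required additional structure. \citet{charles} construct directions that are adversarial for all linear separators of a data set, and for all two-layer ReLU networks with nonnegative output weights that fit it. Their result for ReLU networks does not bound the distance that must be travelled, and they propose norm-constrained perturbations as a next step. Other work assumes conditions on the curvature, gradients or shape of the decision boundary \citep{moosavi,dohmatob,sutton}, or data uniformly distributed on a compact decision region \citep{dohmatob}. \citet{schmidt} give a perturbation that defeats every learner with too few samples from a mixture of two Gaussians. \citet{vardi} and \citet{frei} obtain small universal perturbations that transfer among the two-layer networks found by gradient flow on nearly orthogonal points or clusters. To our knowledge, for Gaussian data it was not known whether even a single arbitrary classifier must have a universal perturbation of vanishing relative norm.

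\paragraph{Our Contributions:} We answer the question for Gaussian data, with no assumption on the labels or the classifiers. In Section~\ref{sec:all} we give one distribution over small vectors that defeats all classifiers for a task, and we show that it can be built from any accurate surrogate model. Section~\ref{sec:poly} develops the main tool, a way to ``shift'' a probability distribution along a polynomial instead of a vector. In Section~\ref{sec:relu} we prove a matching lower bound with two-layer ReLU networks, and we show that concentration of measure alone does not imply our upper bound. Proofs are in Appendix~\ref{sec:proofs}.

\section{Overview}\label{sec:overview}

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\gamma$ for the standard Gaussian measure on $\R^d$, and $[r]=\{1,\dots,r\}$. The letter $G$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else. The letters $C,c$ denote positive absolute constants. All functions are measurable.

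A \emph{task} is a random pair $(X,Y)$, with $X\in\R^d$ and $Y$ in a finite label set. A \emph{classifier} is any function $h$ from $\R^d$ to that set. The best constant classifier has accuracy $p^*(Y)=\max_y\PP[Y=y]$.

\begin{definition}
A random vector $V$, independent of $(X,Y)$, is an \emph{$\epsilon$-attack} on the task if
\[
\PP[h(X+V)=Y]\le p^*(Y)+\epsilon\qquad\text{for every classifier }h.
\]
\end{definition}

An attack is universal because $V$ is drawn without looking at the input, and it is transferable because its distribution does not depend on $h$. The baseline $p^*(Y)$ cannot be lowered, since a constant classifier ignores perturbations. Randomness is necessary, since a fixed vector $v$ is undone by the classifier $h(\cdot-v)$. In the game between a classifier and a universal adversary \citep{perolat}, an attack is a mixed strategy against which no defense gains more than $\epsilon$.

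Let $r(d,\epsilon)$ be the infimum of all $r$ such that every task with $X\sim\gamma$ has an $\epsilon$-attack with $|V|\le r$ almost surely. It should be compared with $|X|\approx\sqrt d$. Our main result combines Theorems~\ref{thm:attack} and~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
For all sufficiently large $d$ and all $\epsilon\in[e^{-\sqrt{\ln d}},1/4]$,
\[
c\sqrt{\frac{d\,\ln(1/\epsilon)\ln\ln d}{\ln d}}\ \le\ r(d,\epsilon)\ \le\ C\sqrt{\frac{d\,\ln(1/\epsilon)\ln\ln d}{\ln d}}.
\]
The lower bound holds even if the adversary only has to defeat one known two-layer ReLU network of polynomial width.
\end{theorem}

In the worst case, then, transferring to all classifiers costs only a constant factor more than attacking one.

Here is the idea of the upper bound. Expand the label in Hermite polynomials. Gaussian noise of variance $t$ per coordinate hides the terms of degree much larger than $k\approx1/t$, but barely affects those of small degree. A term of degree one is hidden by a long random shift in a single direction. We show that a polynomial of degree $k$ can be hidden in a similar way, with a further variance $t$ per coordinate and an additional squared norm $k^{O(k)}$ that does not depend on $d$. Balancing $k^{O(k)}$ against $td$ gives $k\asymp\ln d/\ln\ln d$. The logarithmic gain from separating high and low degrees is in the spirit of \citet{kkl}. Here the work lies in the low degrees.

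\section{Arbitrary Classifiers}\label{sec:all}

\subsection{Hiding Functions of the Input}

We write $U\preceq\mN(0,\Sigma)$ if $\EE\phi(U)\le\EE\phi(\Sigma^{1/2}G)$ for every nonnegative convex $\phi$. This relation is preserved by linear maps and by increasing $\Sigma$. Moreover, if $U\preceq\mN(0,\Sigma)$, and $U'\preceq\mN(0,\Sigma')$ conditionally on $U$, then $(U,U')\preceq\mN(0,\Sigma\oplus\Sigma')$. To see this, replace first $U'$ and then $U$ by a Gaussian.

The following statement does not involve the dimension.

\begin{theorem}\label{thm:erase}
Let $t,\delta\in(0,1]$ and $k=\lceil5\ln(2/\delta)/t\rceil$. Let $f_1,\dots,f_M\in L^2(\gamma)$ have mean zero. There are a random vector $V$ and a positive semidefinite matrix $\Sigma$ with
\[
V\preceq\mN(0,t\,\Id+\Sigma),\qquad \tr\Sigma\le M(k+\ln M)^{Ck},
\]
such that, for $X\sim\gamma$ independent of $V$, all $i$, and all $g:\R^d\to[-1,1]$,
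\[
\big|\EE f_i(X)g(X+V)\big|\le\delta\|f_i\|_{L^2(\gamma)}.
\]
\end{theorem}

\subsection{Multi-class Tasks and General Norms}

For a norm $N$ on $\R^d$, define its effective dimension by
\[
d_N=\Big(\EE N(G)\Big/\max_{|x|=1}N(x)\Big)^2.
\]
The Euclidean norm has $d-1\le d_N\le d$, the $\ell_1$ norm has $d_N=2d/\pi$, and the $\ell_\infty$ norm has $d_N\sim2\ln d$.

\begin{theorem}\label{thm:attack}
Let $N$ be a norm with $d_N$ larger than an absolute constant. Let $\epsilon\in(0,1/2]$ and $\Lambda\ge1$ satisfy $\ln(\Lambda/\epsilon)\le2\sqrt{\ln d_N}$. Consider at most $d_N^{1/3}$ tasks. Suppose that in each of them some translate of the input has a density $q$ with respect to $\gamma$, with $\|q\|_{L^2(\gamma)}\le\Lambda$. Then there is a single $V$ that is an $\epsilon$-attack on all these tasks, and almost surely
\[
N(V)\le C\sqrt{\frac{\ln(\Lambda/\epsilon)\ln\ln d_N}{\ln d_N}}\ \EE N(G).
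\]
\end{theorem}

The bound does not depend on the number of labels. It also covers Gaussian data with any nonsingular covariance $S$. Whiten the data and take $N(x)=|S^{1/2}x|$, for which $d_N\ge\tr S/\|S\|_{\rm op}-1$.

\subsection{Transferability from a Surrogate}

The adversary does not need to know the true labels.

\begin{cor}\label{cor:transfer}
Let $X\sim\gamma$, let $d,\epsilon$ be as in Theorem~\ref{thm:main}, and put $r=C\sqrt{d\ln(1/\epsilon)\ln\ln d/\ln d}$. For every classifier $h_0$ there is a random vector $V$ with $|V|\le r$, whose law depends only on $h_0$ and $\epsilon$, with the following properties whenever $\PP[h_0(X)\ne Y]\le\eta$.
\begin{enumerate}
\item Every classifier $h$ satisfies $\PP[h(X+V)=Y]\le p^*(Y)+\epsilon+2\eta$.
\item For every random classifier $h$ independent of $(X,Y)$, such as the output of a training procedure, some fixed $v$ with $|v|\le r$ satisfies $\PP[h(X+v)=Y]\le p^*(Y)+\epsilon+2\eta$.
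\end{enumerate}
In particular, for every classifier $h$ there is a vector $v$ with $|v|\le r$ and
\[
\PP[h(X+v)\ne h(X)]\ge1-p^*(h(X))-\epsilon.
\]
\end{cor}

\begin{note}
As in \citet{charles} and \citet{fawzi}, a perturbation succeeds when the prediction differs from the label of the unperturbed input. Our results cover all classifiers, so they apply to the labelling rule itself when there is one.
\end{note}

\section{Shifts Along Polynomials}\label{sec:poly}

Translation by $v$ is the operator $\exp(\langle v,\partial\rangle)$. Suppose that, for a polynomial $P$, the operators $\exp(\theta P(\partial))$ could also be realized by adding noise. Averaging over a wide range of $\theta$ would make the derivative in $\theta$ small, and hence would make $P(\partial)$ small on every bounded function averaged over the noise. By Gaussian integration by parts, this hides the Hermite polynomial associated with $P$.

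Above degree two an exact realization is impossible, even after adding Gaussian noise \citep{marcinkiewicz}. We construct an approximate one.

\subsection{Regular Polynomials}

Let $T$ be a tensor and $I$ a set of its slots. The \emph{flattening} $T_{(I)}$ is the matrix whose rows are indexed by the slots in $I$ and whose columns are indexed by the other slots. We write $\|T\|_I$ for its operator norm. Let $\mI_r$ be the collection of nonempty proper subsets of $[r]$. For $T$ of order $r\ge2$, set $\|T\|_*=\max_{I\in\mI_r}\|T\|_I$. We write $w\cdot T$ for the contraction of a vector $w$ with the first slot of $T$.

Fix an integer $\ell\ge2^{10}$ and put $B=\ell^2$. Call a random vector \emph{tame} if it is $\preceq\mN(0,4\ell\,\Id)$. Let $H$ be a finite-dimensional Euclidean space. A finite sum $P=\sum_rP_r$ of tensors $P_r\in H^{\otimes r}$, not necessarily symmetric, defines a polynomial $P(z)=\sum_r\langle P_r,z^{\otimes r}\rangle$ and a differential operator $P(\partial)$. We use two norms, the second only when all orders are at least two:
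\[
\|P\|^2=\sum_rB^{2r}|P_r|^2,\qquad \|P\|_{\rm reg}=\sum_rB^r\|P_r\|_*.
\]
Let $\mP(H)=\bigoplus_{r=2}^{\ell}H^{\otimes r}$, and call $P\in\mP(H)$ \emph{regular} if $\|P\|_{\rm reg}\le1/2$. A regular polynomial may have very large norm $\|P\|$.

The first lemma, a standard consequence of the matrix Khintchine inequality, gives a source of regular polynomials.

\begin{lemma}\label{lem:khintchine}
Let $2\le r\le\ell$, and let $T\in\R^A\otimes H^{\otimes r}$ have slots $0,1,\dots,r$. Suppose that $\|T\|_I\le\lambda$ for all $I\in\mI_r$. If $\theta\preceq\mN(0,s\,\Id)$, then
\[
\PP\big[\|\theta\cdot T\|_*>8\sqrt{s\ell}\,\lambda\big]\le32^{-\ell}|T|^2/\lambda^2.
\]
\end{lemma}

The second lemma realizes a shift along any regular polynomial, with exponentially small error.

\begin{lemma}\label{lem:shift}
There are tame random vectors $Z_P\in H$, indexed by $P\in\mP(H)$, with the following properties.
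\begin{enumerate}
\item $Z_P=Z'_P+G$, where $Z'_P$ is a smooth function of $P$ and of auxiliary Gaussian variables. Each derivative of $Z_P'$ in $P$ is bounded, uniformly in $P$, by a polynomial in those variables.
\item For every $g:H\to[-1,1]$, the function $\Phi(z,P)=\EE g(z+Z_P)$ satisfies, for all $z\in H$ and $P,Q\in\mP(H)$,
\[
\big|\nabla_P\Phi(z,P)[Q]-Q(\partial_z)\Phi(z,P)\big|\le\|Q\|\,\Delta(P).
\]
Here $\nabla_P\Phi[Q]$ is the derivative in the direction $Q$, and
\[
\Delta(P)=4^{-\ell}(3+\|P\|)+2\cdot\mathbf 1\{P\text{ is not regular}\}.
\]
\end{enumerate}
\end{lemma}

\subsection{General Polynomials}

Large singular values of flattenings correspond to products of polynomials of lower degree. Splitting off these products is the basis of the regularity lemma of \citet{deservedio}; see also \citet{kane} and \citet{jones}. We need a version in which the total squared norm does not grow, and in which replacing one factor of each product by a new variable leaves controlled flattenings.

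\begin{lemma}\label{lem:split}
Let $j\ge2$, $\lambda>0$ and $\mE\ge1$. Let $T\in\R^A\otimes(\R^d)^{\otimes j}$ have slots $0,1,\dots,j$ and satisfy $|T|\le\mE\lambda$. Then
\[
T=R+\sum_{q}\sum_{J\in\mI_j}\ \sum_{b\in A_{q,J}}s_b\,U_b\otimes W_b,
\]
where $q$ takes $\lceil\log_2(j^{6j}\mE)\rceil$ values and the index sets $A_{q,J}$ are disjoint. For $b\in A_{q,J}$, the factor $U_b$ is a unit tensor on the slots $J$, and $W_b$ is a unit tensor on the other slots. Moreover:
\begin{enumerate}
\item $\|R\|_I\le\lambda$ for all $I\in\mI_j$, and $|R|^2+\sum_bs_b^2=|T|^2$.
\item There are at most $16j^{12j}\mE^2$ indices $b$ in total.
\item Let $W^{q,J}=\sum_{b\in A_{q,J}}e_b\otimes W_b$, in which one new slot replaces the slots $J$. For every nonempty proper subset $I$ of its slots other than slot $0$,
\[
\|W^{q,J}\|_I\le8(3j)^{6(j-|J|)}.
\]
\end{enumerate}
\end{lemma}

The difficulty is that truncating one flattening can enlarge another. We control this with two inequalities modelled on strong subadditivity and weak monotonicity of quantum entropy \citep{liebruskai,lin}.

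We apply Lemma~\ref{lem:shift} in a larger space that has one coordinate for each $U_b$. A shift in such a coordinate stands for a shift along a polynomial of lower degree, which is realized by induction. This gives the following theorem.

\begin{theorem}\label{thm:poly}
Let $k\ge1$ and $\ell\ge2^{10}$ be integers and let $\mE\ge1$. Put $K=\ell^{16}$ and $\Gamma=5k^{6k}\mE$, and assume $\Gamma^{2k}\le2^\ell$. Let $(S_a)_{a\in A}$ be finitely many tensors on $\R^d$, of orders $r_a\in[k]$, such that
\begin{equation}\label{eq:energy}
\sum_aK^{2r_a}|S_a|^2\le\mE^2.
\end{equation}
Then there is $V\preceq\mN(0,4\ell(k\,\Id+\Sigma))$, with $\Sigma$ positive semidefinite and $\tr\Sigma\le\mE^2$, such that the following holds. For every $g:\R^d\to[-1,1]$, the function $x\mapsto\EE g(x+V)$ is smooth, and
\[
|S_a(\partial)\,\EE g(x+V)|\le2\qquad\text{for all $a$ and $x$.}
\]
\end{theorem}

\section{Two-layer ReLU Networks}\label{sec:relu}

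A two-layer ReLU network of width $n$ is a function $F(x)=\sum_{a=1}^nu_a\max\{0,\langle w_a,x\rangle+b_a\}$. Unlike in the results of \citet{charles}, the output weights $u_a$ may have either sign. Such networks already attain the greatest possible resistance to universal perturbations, up to a constant factor.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large and $X\sim\gamma$. There is a two-layer ReLU network $F$ of width at most $d^7$ such that $h=\sgn F$ takes each of the values $\pm1$ with probability $1/2$, and
\[
\PP[h(X+v)=h(X)]\ \ge\ \frac12+\frac1\pi\arcsin\exp\Big(-\frac{8|v|^2\ln d}{d\ln\ln d}\Big)-d^{-1/11}
\]
for all $v$ with $|v|^2\le d(\ln d)^{-1/3}$.
\end{theorem}

In particular, a vector of norm $o(\sqrt{d\ln\ln d/\ln d})$ changes only a vanishing fraction of the predictions of this network.

To deduce the lower bound in Theorem~\ref{thm:main}, take $Y=h(X)$ and consider an $\epsilon$-attack of norm at most $r$. If $r^2>d(\ln d)^{-1/3}$, the bound holds because $\ln(1/\epsilon)\le\sqrt{\ln d}$. Otherwise Theorem~\ref{thm:lower} gives
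\[
\exp\Big(-\frac{8r^2\ln d}{d\ln\ln d}\Big)\le\pi(\epsilon+d^{-1/11})\le3.2\,\epsilon,
\]
and $\ln(1/(3.2\epsilon))\ge c\ln(1/\epsilon)$ for $\epsilon\le1/4$. The upper bound in Theorem~\ref{thm:main} is Theorem~\ref{thm:attack} with the Euclidean norm and $\Lambda=1$.

\begin{note}
The upper bound does not follow from concentration of measure. Let $X$ be uniform on $[-\pi,\pi]^d$, which has dimension-free Gaussian concentration, and let $F(x)=\sum_i\sin x_i$. Then
\[
\EE(F(X+v)-F(X))^2=\sum_i(1-\cos v_i)\le|v|^2/2,
\]
while $F(X)/\sqrt d$ converges in law to $\mN(0,1/2)$. Every vector of norm $o(\sqrt d)$ therefore changes $\sgn F$ on only a vanishing fraction of inputs.
\end{note}

\section{Conclusion}

For Gaussian data, no architecture or training procedure removes universal, transferable perturbations of vanishing relative norm. At any fixed accuracy level $\epsilon\le1/4$, their worst-case relative norm is of order $\sqrt{\ln\ln d/\ln d}$. This is far larger than the order $1/\sqrt d$ that suffices for an adversary who sees the input. In the worst case, ignorance of the input is expensive for the adversary, while further ignorance of the model costs only a constant factor.

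Our results are asymptotic, and we do not claim that the attack can be sampled in polynomial time. Two questions remain. Is there an efficient attack of the same norm, given query access to a surrogate? And which distributions behave like the Gaussian, and which like the cube?

\newpage
\appendix
\section{Proof of Results}\label{sec:proofs}

We first derive the results of Section~\ref{sec:all} from Theorem~\ref{thm:poly}. The proofs for Sections~\ref{sec:poly} and~\ref{sec:relu} follow and do not use them.

We use standard facts about the Hermite tensors $\mathrm{He}_r$. For a tensor $T$ of order $r$ and a bounded function $\phi$,
\begin{equation}\label{eq:hermite}
T(\partial)\,\EE\phi(z+G)=\EE\big[\langle T,\mathrm{He}_r(G)\rangle\,\phi(z+G)\big].
\end{equation}
Hermite polynomials of different orders are orthogonal, and $\EE\langle T,\mathrm{He}_r(G)\rangle^2\le r!\,|T|^2$, with equality for symmetric $T$. By Cauchy--Schwarz, for a vector-valued function $\phi=(\phi_a)$ and sums of tensors $Q^{(a)}$,
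\begin{equation}\label{eq:smooth}
\Big|\sum_aQ^{(a)}(\partial)\,\EE\phi_a(z+G)\Big|\le\Big(\sum_{a,r}r!\,|Q^{(a)}_r|^2\Big)^{1/2}\sup_y|\phi(y)|.
\end{equation}
We combine this with the bound $r!\le16^{-r}B^{2r}$, valid for $r\le2\ell$.

\subsection{Proof of Theorem \ref{thm:erase}}

\begin{proof}
We may assume $\|f_i\|_{L^2(\gamma)}=1$. Write $f_i=\sum_{r\ge1}\langle F_{i,r},\mathrm{He}_r\rangle$ with symmetric $F_{i,r}$, so that $\sum_r|F_{i,r}|^2\le1$. For a large absolute constant $C_0$, put
\[
\ell=\lceil C_0(k+\ln M)^3\rceil,\qquad\sigma^2=\frac{t}{8k\ell},\qquad\mE=\frac{4k}{\delta}\sqrt M\Big(\frac{\ell^{16}}\sigma\Big)^k.
\]
The tensors $S_{i,r}=(4k/\delta)\sigma^{-r}F_{i,r}$, for $i\in[M]$ and $r\in[k]$, satisfy \eqref{eq:energy}. Since $1/t\le k\le\ell$ and $1/\delta\le e^k$, we have $\Gamma\le\sqrt M\,\ell^{C'k}$, where $C'$ is absolute and independent of $C_0$. Hence $\Gamma^{2k}\le2^\ell$ if $C_0$ is large enough.

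Let $V_0,\Sigma_0$ be given by Theorem~\ref{thm:poly}, and set $V=\sqrt{t/2}\,G+\sigma V_0$. Then $V\preceq\mN(0,t\,\Id+\Sigma)$ with $\Sigma=\frac t{2k}\Sigma_0$. As $k\ge4$, we have $\tr\Sigma\le\mE^2\le M(k+\ln M)^{Ck}$.

Conditional expectation given $X+\sqrt{t/2}\,G$ multiplies the norm of a Hermite component of degree $r$ by $(1+t/2)^{-r/2}\le e^{-tr/5}$, and keeps different degrees orthogonal. Conditioning on $V_0$, we see that the degrees above $k$ contribute at most $e^{-tk/5}\le\delta/2$ to $|\EE f_i(X)g(X+V)|$.

For the other degrees, let $m(y)=\EE g(\sigma y+X+\sqrt{t/2}\,G)$, which is bounded by $1$. By \eqref{eq:hermite}, the contribution of degree $r\le k$ is
\[
\sigma^{-r}F_{i,r}(\partial)\,\EE m(y+V_0)\big|_{y=0}=\frac\delta{4k}\,S_{i,r}(\partial)\,\EE m(y+V_0)\big|_{y=0}.
\]
This has absolute value at most $\delta/(2k)$. Summing over $r\in[k]$ completes the proof.
\end{proof}

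\subsection{Proof of Theorem \ref{thm:attack}}

\begin{proof}
Translating the input does not change the set of attacks, so assume that in each task $X$ has density $q$ with respect to $\gamma$.

In each task, start with one group for each label, and merge two groups as long as both have probability at most $\epsilon/8$. This leaves at most $9/\epsilon$ groups. Each group $y$ has probability $p_y\le p^*(Y)+\epsilon/4$. The function
\[
f_y(x)=q(x)\big(\PP[Y\in y\mid X=x]-p_y\big)
\]
has mean zero and norm at most $\Lambda$ in $L^2(\gamma)$. Over all tasks there are $M\le\sqrt{d_N}$ such functions. Apply Theorem~\ref{thm:erase} to them with
\[
\delta=\frac{\epsilon^2}{36\Lambda},\qquad t=\frac{C_1\ln(2/\delta)\ln\ln d_N}{\ln d_N}.
\]
For large $d_N$ we have $1/\ln d_N\le t\le1$, $k\le6\ln d_N/(C_1\ln\ln d_N)$ and $k+\ln M\le\ln d_N$. A sufficiently large absolute constant $C_1$ thus gives $\tr\Sigma\le d_N^{3/4}$.

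For a classifier $h$, let $g_y$ be the indicator of $\{h\in y\}$. Then
\begin{align*}
\PP[h(X+V)=Y]&\le\sum_y\EE\big[\mathbf 1\{Y\in y\}\,g_y(X+V)\big]\\
&=\sum_yp_y\,\EE g_y(X+V)+\sum_y\EE f_y(G)g_y(G+V)\ \le\ p^*(Y)+\frac\epsilon4+\frac\epsilon4.
\end{align*}

It remains to make $V$ bounded. Let $\mu=\EE N(G)$ and $b=\max_{|x|=1}N(x)$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,N(G)\le b^2$. The function $(N-\sqrt t\mu)_+$ is convex, so
\[
\EE(N(V)-\sqrt t\mu)_+\le\sqrt t\,\EE(N(G)-\mu)_++\EE N(\Sigma^{1/2}G)\le b\big(\sqrt t+\sqrt{\tr\Sigma}\big).
\]
By Markov's inequality,
\[
\PP[N(V)>2\sqrt t\mu]\le\frac{1+\sqrt{\tr\Sigma/t}}{\sqrt{d_N}}\le d_N^{-1/9}\le\frac\epsilon2.
\]
Conditioning $V$ on $N(V)\le2\sqrt t\mu$ changes every accuracy by at most $\epsilon/2$. Since $\ln(2/\delta)\le C\ln(\Lambda/\epsilon)$, the conditioned vector is the required attack.
\end{proof}

\subsection{Proof of Corollary \ref{cor:transfer}}

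\begin{proof}
Let $V$ be the attack that Theorem~\ref{thm:attack} gives for the task $(X,h_0(X))$. For every $h$,
\[
\PP[h(X+V)=Y]\le\PP[h(X+V)=h_0(X)]+\eta\le p^*(h_0(X))+\epsilon+\eta,
\]
and $p^*(h_0(X))\le p^*(Y)+\eta$. For the second claim, average over $h$ and choose a value of $V$ for which the accuracy is at most its mean. For the last claim, take $h_0=h$ and $Y=h(X)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:khintchine}}

\begin{proof}
The matrix Khintchine inequality \citep{buchholz} states that symmetric matrices $M_a$ and independent standard Gaussians $G_a$ satisfy
\[
\EE\tr\Big(\sum_aG_aM_a\Big)^{2\ell}\le(2\ell-1)!!\,\tr\Big(\sum_aM_a^2\Big)^\ell.
\]
Fix $I\in\mI_r$ and let $T_a=(e_a\cdot T)_{(I)}$. The matrices $\sum_aT_aT_a^\top$ and $\sum_aT_a^\top T_a$ both have trace $|T|^2$. Their operator norms are $\|T\|_I^2$ and $\|T\|_{[r]\setminus I}^2$, both at most $\lambda^2$. Apply the inequality to $M_a=\left(\begin{smallmatrix}0&T_a\\T_a^\top&0\end{smallmatrix}\right)$. Using $(2\ell-1)!!\le\ell^\ell$ and convexity, we get
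\[
\EE\|\theta\cdot T\|_I^{2\ell}\le(s\ell)^\ell\lambda^{2\ell-2}|T|^2.
\]
Markov's inequality and a union bound over at most $2^\ell$ sets $I$ finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shift}}

\begin{proof}
Write $P^a=e_a\cdot P$ and $P\star Q=\sum_aP^a\otimes Q^a$. Throughout, $w$ is a standard Gaussian vector in $H$. The construction iterates the following form of the Hubbard--Stratonovich identity, which we use only as motivation:
\[
\exp\big(P(\xi)+\tfrac12|\xi|^2\big)=\EE\exp\big(\langle w,\xi\rangle+(w\cdot P)(\xi)-\tfrac12(P\star P)(\xi)\big).
\]

\emph{Step 1: norm estimates.} For $P,Q\in\mP(H)$ and a unit vector $u\in H$,
\begin{gather}
\EE\|w\cdot Q\|^2=\sum_a\|Q^a\|^2=B^{-2}\|Q\|^2,\qquad\|u\cdot P\|\le B^{-1}\|P\|_{\rm reg},\label{eq:alg1}\\
\max\{\|P\star Q\|,\|Q\star P\|\}\le B^{-2}\|P\|_{\rm reg}\|Q\|,\qquad\|P\star P\|_{\rm reg}\le B^{-2}\|P\|_{\rm reg}^2.\label{eq:alg2}
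\end{gather}
Line \eqref{eq:alg1} follows from the definitions. For the first part of \eqref{eq:alg2}, note that $P_r\star Q_{r'}$ has order $r+r'-2$ and Euclidean norm at most $\|P_r\|_*|Q_{r'}|$. For fixed $r$, different $r'$ give different orders, so $\|P_r\star Q\|\le B^{r-2}\|P_r\|_*\|Q\|$. Now sum over $r$. The same argument applies to $Q\star P$.

For the second part it suffices to show $\|S\star T\|_*\le\|S\|_*\|T\|_*$ for tensors of order at least two. Divide the slots of $S\star T$ into nonempty sets of rows and columns. Each factor has an uncontracted slot, so one factor has a row slot while the other has a column slot. Say the row slots of $S$ form a set $I\neq\emptyset$ and the column slots of $T$ form a set $J\ne\emptyset$. The flattening is $\sum_aS_a\otimes T_a=\sum_a(S_a\otimes\Id)(\Id\otimes T_a)$, where $S_a,T_a$ are the corresponding flattenings of $e_a\cdot S$ and $e_a\cdot T$. Its norm is at most
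\[
\Big\|\sum_aS_aS_a^\top\Big\|_{\rm op}^{1/2}\Big\|\sum_aT_a^\top T_a\Big\|_{\rm op}^{1/2}=\|S\|_I\|T\|_J\le\|S\|_*\|T\|_*.
\]

\emph{Step 2: the construction.} In the Hilbert space $(\mP(H),\|\cdot\|)$, take the nearest-point projection onto the compact convex set $\mathcal K=\{\|P\|_{\rm reg}\le1\}$. Convolve it with an even smooth probability density of sufficiently small support. The resulting map $\Pi$ takes values in $\mathcal K$, is $1$-Lipschitz, has bounded derivatives of all orders, and is the identity on $\{\|P\|_{\rm reg}\le3/4\}$. In particular $\|\Pi P\|\le\|P\|$. Define
\[
x(P,w)=w+w\cdot P_2,\qquad P^+(w)=\big(w\cdot P-\tfrac12P\star P\big)_{[2,\ell]},
\]
where the subscript indicates the orders that are kept. With independent standard Gaussians $w_i,G_i$, set
\[
P^{(0)}=P,\qquad P^{(i+1)}=(\Pi P^{(i)})^+(w_i),\qquad Z_P=\sum_{i=0}^{\ell-1}\big(x(\Pi P^{(i)},w_i)+G_i\big)+G.
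\]
Given the past, each term of the sum is a centered Gaussian with covariance at most $((1+B^{-2})^2+1)\Id\le3\,\Id$. So $Z_P$ is tame. Property 1 follows from the chain rule, and it justifies differentiating under the expectations below.

Let $P\in\mathcal K$. Apply Lemma~\ref{lem:khintchine} to each $P_r$ with $r\ge3$, using its first slot as slot $0$ and $\lambda=B^{-r}$. Together with \eqref{eq:alg2}, this shows that, outside an event of probability $32^{-\ell}\|P\|^2$,
\[
\|P^+(w)\|_{\rm reg}\le\ell\cdot8\sqrt\ell/B+\tfrac12B^{-2}\le\tfrac12.
\]
Also $\EE\|P^+(w)\|^2\le\|P\|^2$ by \eqref{eq:alg1} and \eqref{eq:alg2}. Consequently, for every starting point $P\in\mP(H)$,
\begin{equation}\label{eq:stay}
\PP[P^{(i)}\text{ is not regular}]\le32^{-\ell}\|P\|^2\qquad(i\ge1).
\end{equation}

\emph{Step 3: the error contracts.} Define
\begin{gather*}
\Phi_0(z,P)=\EE g(z+G),\qquad\Psi_n(z,P)=\EE\Phi_n\big(z+x(P,w)+G,\,P^+(w)\big),\\
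\Phi_{n+1}(z,P)=\Psi_n(z,\Pi P).
\end{gather*}
Then $\Phi=\Phi_\ell$. In the variable $z$, each of these is the standard Gaussian smoothing of a function bounded by $1$. For a function $F(z,P)$ and $Q\in\mP(H)$, let $\mD F[Q]=\nabla_PF[Q]-Q(\partial_z)F$. Put
\[
\err_n(P)=\sup_{z}\sup_{\|Q\|\le1}|\mD\Phi_n(z,P)[Q]|.
\]
By \eqref{eq:smooth}, $\err_0\le1$.

Fix $P\in\mathcal K$ and $\|Q\|\le1$. In the next three displays, $\Phi_n$ and $\mD\Phi_n$ are evaluated at $(z+x(P,w)+G,P^+(w))$, and $\partial$ acts on $z$. In the direction $Q$, the derivative of $x(P,w)$ is $w\cdot Q_2$, and that of $P^+(w)$ is $\dot P=(w\cdot Q-\frac12P\star Q-\frac12Q\star P)_{[2,\ell]}$. In each order, $P\star Q$ and $Q\star P$ define the same operator. The chain rule therefore gives
\[
\nabla_P\Psi_n[Q]=\sum_aQ^a(\partial)\,\EE[w_a\Phi_n]-(P\star Q)_{\le\ell}(\partial)\Psi_n+\EE\,\mD\Phi_n[\dot P].
\]
Gaussian integration by parts in the coordinate $w_a$ gives
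\[
\EE[w_a\Phi_n]=\big(\partial_a+P^a(\partial)\big)\Psi_n+\EE\,\mD\Phi_n[(P^a)_{\ge2}].
\]
Now $\sum_aQ^a(\partial)\partial_a=Q(\partial)$ and $\sum_aQ^a(\partial)P^a(\partial)=(P\star Q)(\partial)$. Substituting, we obtain
\[
\mD\Psi_n[Q]=\EE\,\mD\Phi_n[\dot P]+\sum_aQ^a(\partial)\,\EE\,\mD\Phi_n[(P^a)_{\ge2}]+(P\star Q)_{>\ell}(\partial)\Psi_n.
\]

Let $\bar e=(\EE\err_n(P^+(w))^2)^{1/2}$. The first term is at most $(B^{-1}+B^{-2})\bar e$ in absolute value, by \eqref{eq:alg1} and \eqref{eq:alg2}. For the second term, fix $w$. By duality and \eqref{eq:alg1}, the vector $(\mD\Phi_n[(P^a)_{\ge2}])_a$ has length at most $B^{-1}\err_n(P^+(w))$ everywhere. Applying \eqref{eq:smooth} to the expectation over $G$ bounds this term by $B^{-2}\bar e$. The third term involves only orders in $(\ell,2\ell]$, so \eqref{eq:smooth} bounds it by $4^{-\ell}$.

Now let $P\in\mP(H)$ be arbitrary and put $Q'=\nabla\Pi(P)[Q]$. Then $\|Q'\|\le1$, and $Q'=Q$ if $P$ is regular. Since
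\[
\mD\Phi_{n+1}(z,P)[Q]=\mD\Psi_n(z,\Pi P)[Q']+(Q'-Q)(\partial)\Psi_n(z,\Pi P),
\]
we conclude that
\[
\err_{n+1}(P)\le\frac3B\Big(\EE\err_n\big((\Pi P)^+(w)\big)^2\Big)^{1/2}+4^{-\ell}+2\cdot\mathbf 1\{P\text{ is not regular}\}.
\]
Iterating along $P^{(0)},P^{(1)},\dots$ with Minkowski's inequality, and using \eqref{eq:stay}, gives
\[
\err_\ell(P)\le\Big(\frac3B\Big)^\ell+2\cdot4^{-\ell}+2\cdot\mathbf 1\{P\text{ is not regular}\}+2\cdot32^{-\ell/2}\|P\|\sum_{i\ge1}\Big(\frac3B\Big)^i.
\]
The right side is at most $\Delta(P)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:split}}

\begin{proof}
\emph{Step 1: the effect of one truncation.} Let $T$ be any tensor with slots $0,\dots,j$, let $J\in\mI_j$, and let $\eta>0$. Let $T'$ be the part of the singular value decomposition of $T_{(J)}$ with singular values above $\eta$. Thus $T'$ is obtained from $T$ by an orthogonal projection $\pi$ acting on the slots $J$. It is also obtained by an orthogonal projection acting on the complementary slots.

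Let $I\in\mI_j$. If $I$ and $J$ are nested or disjoint, one of these two projections acts on just one side of the flattening $T_{(I)}$. In that case
\begin{equation}\label{eq:nested}
\|T-T'\|_I\le\|T\|_I.
\end{equation}
Otherwise we say that $I$ and $J$ \emph{cross}, and we claim that
\begin{equation}\label{eq:cross}
\|T'\|_I\le\eta^{-1}\min\big\{\|T\|_{I\cap J}\|T\|_{I\cup J},\ \|T\|_{I\setminus J}\|T\|_{J\setminus I}\big\}.
\end{equation}
Write $\rho_J=T_{(J)}T_{(J)}^\top$. Then $\pi\le\eta^{-2}\rho_J$, and the partial trace of $\rho_J$ over $J\setminus I$ is $\rho_{I\cap J}$. For a unit tensor $u$ on the slots $I$, consider the map
\[
\Omega=(u^\top\otimes\Id_{J\setminus I})(\Id_{I\setminus J}\otimes\pi)
\]
from the slots $I\cup J$ to the slots $J\setminus I$. Its Frobenius norm satisfies
\[
|\Omega|^2=\tr\big[(uu^\top\otimes\Id_{J\setminus I})(\Id_{I\setminus J}\otimes\pi)\big]\le\eta^{-2}\big\langle u,(\Id_{I\setminus J}\otimes\rho_{I\cap J})u\big\rangle\le\eta^{-2}\|T\|_{I\cap J}^2.
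\]
The contraction of $T'$ with $u$ is $\Omega T_{(I\cup J)}$, which has Frobenius norm at most $|\Omega|\,\|T\|_{I\cup J}$. This proves the first bound in \eqref{eq:cross}. The same argument with $\{0,\dots,j\}\setminus J$ in place of $J$ proves the second, because complementary flattenings have equal norms.

\emph{Step 2: weights.} Put $\tau_i=i^{5j}j^i$ and $\tau_I=\tau_{|I|}$. For crossing $I,J$, write $n_1=|I\setminus J|$, $n_2=|I\cap J|$, $n_3=|J\setminus I|$, and
\[
p=\frac{n_1n_3}{(n_1+n_2)(n_2+n_3)},\qquad\text{so that}\qquad1-p=\frac{n_2(n_1+n_2+n_3)}{(n_1+n_2)(n_2+n_3)}.
\]
Then
\[
\frac{\tau_{I\setminus J}\,\tau_{J\setminus I}}{\tau_I\tau_J}=p^{5j}j^{-2n_2},\qquad\frac{\tau_{I\cap J}\,\tau_{I\cup J}}{\tau_I\tau_J}=(1-p)^{5j}.
\]
If $I\cup J\ne[j]$, let $\kappa(I,J)$ be the smaller of these two ratios, so $\kappa(I,J)\le2^{-5j}$. If $I\cup J=[j]$, let $\kappa(I,J)$ be the first ratio. In this case $1-p\ge n_2/j$, so $\kappa(I,J)\le(e^5j^2)^{-n_2}$. For given $I$ and $n_2$ there are at most $j^{n_2}$ sets $J$ of this second kind. Hence, for every $I\in\mI_j$,
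\begin{equation}\label{eq:kappa}
\sum_{J\text{ crossing }I}\kappa(I,J)\le2^{-4j}+\sum_{n\ge1}(e^5j)^{-n}\le\frac1{64}.
\end{equation}

\emph{Step 3: one pass halves the bound on all flattenings.} Suppose that $\|T\|_I\le\alpha\tau_I$ for all $I\in\mI_j$. Visit each $J\in\mI_j$ once, in any order, and replace the current tensor $T$ by $T-T'$, using the threshold $\eta_J=\alpha\tau_J/4$.

As long as $\|T\|_I\le2\alpha\tau_I$ for all $I\in\mI_j$, the visit to $J$ increases $\|T\|_I$ by at most $16\alpha\tau_I\kappa(I,J)$ if $I$ and $J$ cross, by \eqref{eq:cross}. It does not increase $\|T\|_I$ otherwise, by \eqref{eq:nested}. By \eqref{eq:kappa}, these increases sum to at most $\alpha\tau_I/4$. Inductively, the bounds $2\alpha\tau_I$ hold throughout the pass. Right after the visit to $I$ we have $\|T\|_I\le\alpha\tau_I/4$, so at the end of the pass $\|T\|_I\le\alpha\tau_I/2$.

\emph{Step 4: conclusion.} Run passes with $\alpha=2^{-q}\mE\lambda$ for $q=0,1,\dots$, as long as $\alpha\tau_j>\lambda$. Since $\tau_j=j^{6j}$, there are $\lceil\log_2(j^{6j}\mE)\rceil$ passes. Let $R$ be the final tensor, and let $\sum_{b\in A_{q,J}}s_bU_b\otimes W_b$ be the singular value decomposition of the part removed at $J$ in pass $q$. Each removal is an orthogonal projection, so property 1 holds. Each $s_b$ exceeds $\lambda/(4\tau_j)$, so property 2 holds.

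The tensor $W^{q,J}$ is obtained from the tensor current at that visit by applying $\sum_bs_b^{-1}e_bU_b^\top$ to the slots $J$. This map has norm at most $1/\eta_J$. Each flattening in property 3 comes from a set $I\in\mI_j$ that contains $J$ or is disjoint from it. Its norm is therefore at most $2\alpha\tau_j/\eta_J=8\tau_j/\tau_J$. With $i=|J|$, we have $(j/i)^j=(j/i)^{j-i}(j/i)^i\le(ej)^{j-i}$. Thus $\tau_j/\tau_i\le(e^5j^6)^{j-i}\le(3j)^{6(j-i)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\begin{proof}
The assumption $\Gamma^{2k}\le2^\ell$ implies $3k\le\ell$ and $\lceil\log_2(k^{6k}\mE)\rceil\le\ell$. We prove the following by induction on $j\in[k]$.

\medskip\noindent\textbf{Claim.} \emph{Let $(S_a)_{a\in A}$ be a finite family with orders in $[j]$ that satisfies \eqref{eq:energy}. Then there are random vectors $V_\theta\in\R^d$, indexed by $\theta\in\R^A$, such that:}
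\begin{enumerate}
\item[(a)] \emph{$V_\theta=L(\theta,\omega_\theta)$, where each $\omega_\theta$ is tame and $L$ is a fixed linear map with $LL^\top=j\,\Id+\Sigma$, $\Sigma\ge0$ and $\tr\Sigma\le\mE^2$.}
\item[(b)] \emph{For every $g:\R^d\to[-1,1]$, the function $\Phi(x,\theta)=\EE g(x+V_\theta)$ has bounded derivatives of all orders. Moreover,}
\[
\err(\theta)=\sup_x\Big|\big(\partial_{\theta_a}\Phi(x,\theta)-S_a(\partial_x)\Phi(x,\theta)\big)_{a\in A}\Big|
\]
\emph{satisfies $\EE\err(\theta)\le2^{-\ell}\Gamma^{2j}$ for every tame random $\theta$.}
\end{enumerate}

For $j=1$, take $V_\theta=\sum_a\theta_aS_a+G$. Then $\Sigma=\sum_aS_aS_a^\top$ and $\err=0$.

Let $j\ge2$. Split $A$ into the set $A^+$ of indices of order $j$ and its complement $A^-$, and write $\theta=(\theta^+,\theta^-)$ accordingly.

\emph{Step 1: new variables.} Apply Lemma~\ref{lem:split} to $T=\sum_{a\in A^+}e_a\otimes S_a$ with $\lambda=K^{-j}$. Let $A'$ be the union of the sets $A_{q,J}$. For $b\in A_{q,J}$ define
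\[
S_b=K^{j-|J|}s_bU_b,
\]
a tensor of order $r_b=|J|<j$. Since $\sum_{b\in A'}K^{2r_b}|S_b|^2\le K^{2j}|T|^2$, the family indexed by $A^-\cup A'$ satisfies \eqref{eq:energy}. Let $V',L',\Phi',\err'$ be given by the induction hypothesis for this family.

Let $H=\R^d\oplus\R^{A'}$. Place the new slot of each $W^{q,J}$ directly after slot $0$, and set
\[
\widehat T=R+\sum_{q,J}K^{-(j-|J|)}W^{q,J}\ \in\ \R^{A^+}\otimes\mP(H).
\]
For $u\in\R^{A^+}$, the polynomial $Q=u\cdot\widehat T$ on $H$ is affine in the new variables $\zeta\in\R^{A'}$. Substituting $S_b(\xi)$ for $\zeta_b$ recovers the original polynomial. That is, there are tensors $Q^{(0)}$ and $Q^{(b)}$ on $\R^d$ with $\sum_b\|Q^{(b)}\|^2\le\|Q\|^2$ and
\begin{equation}\label{eq:lift}
Q(\xi,\zeta)=Q^{(0)}(\xi)+\sum_{b\in A'}\zeta_bQ^{(b)}(\xi),\qquad\sum_{a\in A^+}u_aS_a(\xi)=Q^{(0)}(\xi)+\sum_{b\in A'}S_b(\xi)Q^{(b)}(\xi).
\end{equation}

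\emph{Step 2: the lifted polynomial is usually regular.} The tensor $R$ and the terms $e_b\otimes W_b$ are mutually orthogonal, and $B^{m+1}\le K^m$ for $m\ge1$. Properties 1 and 2 of Lemma~\ref{lem:split} give
\[
\sum_rB^{2r}|\widehat T_r|^2\le\mE^2+16k^{12k}\mE^2\le\Gamma^2.
\]
The component $\widehat T_r$ with $r=m+1$ contains at most $\ell j^m$ tensors $K^{-m}W^{q,J}$, and possibly $R$. Properties 1 and 3 give, for all $I\in\mI_r$,
\[
\|\widehat T_r\|_I\le8\ell j^m(3j)^{6m}K^{-m}+K^{-j}\le9\ell^{1-9m}\le\ell^{-3}B^{-r}.
\]
Let $\theta$ be tame and put $P=\theta^+\cdot\widehat T$. Apply Lemma~\ref{lem:khintchine} to each $\widehat T_r$ with $s=4\ell$. Outside an event of probability $32^{-\ell}\ell^6\Gamma^2$, we get $\|P\|_{\rm reg}\le\ell\cdot16\ell\cdot\ell^{-3}\le1/2$. Also $\EE\|P\|^2\le4\ell\Gamma^2$. Therefore
\begin{equation}\label{eq:Delta}
\EE\Delta(P)\le4^{-\ell}(3+2\sqrt\ell\,\Gamma)+2\cdot32^{-\ell}\ell^6\Gamma^2\le2^{-\ell}\Gamma^2.
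\end{equation}

\emph{Step 3: the construction.} Given $\theta$, put $P=\theta^+\cdot\widehat T$ and draw $Z_P=(Z_1,Z_2)\in\R^d\oplus\R^{A'}$ from Lemma~\ref{lem:shift}. Using fresh randomness for $V'$, set
\[
V_\theta=Z_1+V'_{(\theta^-,Z_2)}.
\]
Take $\omega_\theta$ to consist of $Z_P$ and the tame vector used by $V'$. It is tame, and $LL^\top=\Id+L'L'^\top$, so (a) holds. Since $\Phi(x,\theta)=\EE\Phi'(x+Z_1,\theta^-,Z_2)$, property 1 of Lemma~\ref{lem:shift} shows that $\Phi$ has bounded derivatives of all orders.

For $b\in A^-\cup A'$, write $D_b=\partial_{\theta_b}\Phi'-S_b(\partial_x)\Phi'$. Fix $\theta$, and let $\bar e=\EE\err'(\theta^-,Z_2)$. For $a\in A^-$ we have
\[
\partial_{\theta_a}\Phi-S_a(\partial_x)\Phi=\EE D_a(x+Z_1,\theta^-,Z_2).
\]
These entries form a vector of length at most $\bar e$.

For the remaining entries, take a unit vector $u\in\R^{A^+}$ and let $Q=u\cdot\widehat T$, so $\|Q\|\le\Gamma$. Apply Lemma~\ref{lem:shift} to the function $(x,\zeta)\mapsto\Phi'(x,\theta^-,\zeta)$. It shows that $\sum_{a\in A^+}u_a\partial_{\theta_a}\Phi$ is within $\Gamma\Delta(P)$ of
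\[
Q(\partial_x,\partial_\zeta)\,\EE\Phi'(x+Z_1,\theta^-,\zeta+Z_2)\big|_{\zeta=0}.
\]
By \eqref{eq:lift}, this expression equals
\[
\sum_{a\in A^+}u_aS_a(\partial_x)\Phi+\sum_{b\in A'}Q^{(b)}(\partial_x)\,\EE D_b(x+Z_1,\theta^-,Z_2).
\]
The vector $Z_1$ contains a standard Gaussian summand that is independent of $Z_2$ and of the rest of $Z_1$. Applying \eqref{eq:smooth} to that summand bounds the last sum by $\Gamma\bar e$. Altogether,
\[
\err(\theta)\le\Gamma\Delta(P)+(\Gamma+1)\bar e.
\]
If $\theta$ is random and tame, then so is $(\theta^-,Z_2)$. By \eqref{eq:Delta} and the induction hypothesis,
\[
\EE\err(\theta)\le2^{-\ell}\big(\Gamma^3+2\Gamma^{2j-1}\big)\le2^{-\ell}\Gamma^{2j}.
\]
This proves the claim.

\emph{Step 4: averaging.} Take $j=k$, let $\theta$ be standard Gaussian, and put $V=V_\theta$. By (a), $V\preceq\mN(0,4\ell(k\,\Id+\Sigma))$. By (b) and Gaussian integration by parts,
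\[
|S_a(\partial)\,\EE g(x+V)|\le|\EE\,\partial_{\theta_a}\Phi(x,\theta)|+2^{-\ell}\Gamma^{2k}\le|\EE\,\theta_a\Phi(x,\theta)|+1\le2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $k$ be the least odd integer above $7\ln d/\ln\ln d$. For $v$ in the ball of the statement, write $t=|v|^2/d\le(\ln d)^{-1/3}$. All $o(1)$ and $O(\cdot)$ terms are uniform in $v$. We use a random combination of ridge functions, each close to a Hermite polynomial of degree $k$.

\emph{Step 1: the ridge function.} In this step $G$ is a scalar. Let $H_j$ be the orthonormal Hermite polynomials in one variable. From $H_k(x)=\EE(x+\mathrm iG)^k/\sqrt{k!}$ we get
\begin{equation}\label{eq:Hk}
|H_k(x)|\le e^{k/2}\Big(1+\frac{|x|}{\sqrt k}\Big)^k,\qquad H_k(x+s)=\sum_{j=0}^k\binom kj^{1/2}\frac{s^j}{\sqrt{j!}}\,H_{k-j}(x).
\end{equation}
Choose a symmetric grid with $O(d^2\sqrt{\ln d})$ points, mesh at most $d^{-2}$, and endpoints $\pm A$, where $A\in[6\sqrt{\ln d},7\sqrt{\ln d}]$. Choose it to avoid the nonzero roots of $H_k$. Let $\psi$ interpolate $H_k$ linearly on the grid and be constant beyond each endpoint. Then $\psi$ is odd and has finitely many zeros. By \eqref{eq:Hk} and $H_k'=\sqrt kH_{k-1}$, both $\sup|\psi|$ and the Lipschitz constant of $\psi$ are at most $d^{o(1)}$, and $|\psi-H_k|\le d^{-2+o(1)}$ on $[-A,A]$.

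Let $w$ be uniform on the unit sphere and put $s=\langle w,v\rangle$. Then $s$ is symmetric, and
\[
\EE s^{2j}\le(2j-1)!!\,t^j\le j!\,(2t)^j.
\]
In particular the moments of $G+s$ are at most those of $\mN(0,2)$. It follows that $\PP[|G+s|>A]\le2d^{-9}$ and, by \eqref{eq:Hk}, that $\EE H_k(G+s)^4\le C^k=d^{o(1)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:approx}
\EE\big(\psi(G+s)-H_k(G+s)\big)^2\le d^{-4+o(1)}.
\end{equation}
This includes the case $v=0$. With expectations over $G$ only, define $c_j(s)=\EE\psi(G+s)H_j(G)$ and
\[
\alpha(s)=\sum_{j\le2}c_j(s)^2,\qquad\beta(s)=\EE\psi(G)\psi(G+s),\qquad\nu(s)=\EE\psi(G+s)^2.
\]
If $\psi$ were equal to $H_k$, then \eqref{eq:Hk} would give $\EE\alpha(s)\le3k^2(2t)^{k-2}\le d^{-7/3+o(1)}$, $\beta\equiv1$, and $1\le\EE\nu(s)\le(1+2t)^k$. So \eqref{eq:approx} yields
\begin{equation}\label{eq:means}
\EE\alpha(s)\le d^{-2},\qquad|\EE\beta(s)-1|\le\frac1d,\qquad1-\frac1d\le\EE\nu(s)\le e^{2tk}+\frac1d.
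\end{equation}

\emph{Step 2: the first layer.} Let $\mathcal V$ be a $d^{-4}$-net of the ball that contains $0$ and has size $e^{O(d\ln d)}$. Draw $n=d^4$ independent uniform unit vectors $w_a$. By concentration on the sphere, Hoeffding's inequality and a union bound, we can fix them so that:
\begin{itemize}
\item $|\langle w_a,w_b\rangle|\le d^{-1/2+o(1)}$ for all $a\ne b$;
\item for all $v\in\mathcal V$, the averages of $\alpha,\beta,\nu$ over the points $s_a=\langle w_a,v\rangle$ are within $d^{-3/2+o(1)}$ of their expectations.
\end{itemize}
Put $\phi(x)=n^{-1/2}(\psi(\langle w_a,x\rangle))_{a\in[n]}$, and fix $v\in\mathcal V$. The matrix $\EE\phi(X+v)\phi(X+v)^\top$ has entries
\[
\frac1n\sum_{j\ge0}\langle w_a,w_b\rangle^jc_j(s_a)c_j(s_b).
\]
The terms with $j\le2$ form a positive semidefinite matrix of trace $\frac1n\sum_a\alpha(s_a)\le d^{-3/2+o(1)}$. The terms with $j\ge3$ form a symmetric matrix with absolute row sums at most $d^{o(1)}(n^{-1}+d^{-3/2})$. Hence
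\begin{equation}\label{eq:gram}
\big\|\EE\phi(X+v)\phi(X+v)^\top\big\|_{\rm op}\le d^{-3/2+o(1)}.
\end{equation}

Each of $|\phi(X)|^2$, $\langle\phi(X),\phi(X+v)\rangle$ and $|\phi(X+v)|^2$ is an average over $a$ of functions of $\langle w_a,X\rangle$ bounded by $d^{o(1)}$. By the Hermite expansion, the terms for $a$ and $b$ have covariance at most $d^{o(1)}|\langle w_a,w_b\rangle|$. So each average has variance at most $d^{-1/2+o(1)}$. Outside an event of probability $d^{-1/10+o(1)}$, all three are within $d^{-1/5}$ of their means. In that case \eqref{eq:means}, applied at $0$ and at $v$, gives
\begin{equation}\label{eq:angle}
|\phi(X)|\ge\frac12,\qquad|\phi(X+v)|\ge\frac12,\qquad\frac{\langle\phi(X),\phi(X+v)\rangle}{|\phi(X)|\,|\phi(X+v)|}\ge e^{-tk}-O(d^{-1/5}).
\end{equation}

\emph{Step 3: the second layer.} Let $F(x)=\langle u,\phi(x)\rangle$, where $u$ is standard Gaussian in $\R^n$. Writing $\psi$ as a combination of ReLUs makes $F$ a two-layer ReLU network of width at most $d^7$. It is odd, and for almost every $u$ it is nonzero almost everywhere. So $h=\sgn F$ is balanced.

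Put $\delta=d^{-1/10}$, and define
\[
\chi(y,y')=\mathbf 1\{yy'>0\}\min\{1,|y|/\delta,|y'|/\delta\},\qquad J_v(u)=\EE_X\,\chi\big(F(X),F(X+v)\big).
\]
Then $\PP_X[h(X+v)=h(X)]\ge J_v(u)$. Two centered jointly Gaussian variables with correlation $\rho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\rho$. If their standard deviations are at least $1/2$, each lies in $[-\delta,\delta]$ with probability $O(\delta)$. Since $\arcsin$ is $\frac12$-H\"older, \eqref{eq:angle} gives, for $v\in\mathcal V$,
\[
\EE_uJ_v(u)\ge\frac12+\frac1\pi\arcsin e^{-tk}-d^{-1/10+o(1)}.
\]

The function $\chi$ is $\delta^{-1}$-Lipschitz in each argument. By \eqref{eq:gram} at $0$ and at $v$, the function $J_v$ is Lipschitz in $u$ with constant $\delta^{-1}d^{-3/4+o(1)}$. Gaussian concentration gives
\[
\PP_u[J_v<\EE_uJ_v-\delta]\le\exp\big(-\delta^4d^{3/2-o(1)}\big)=\exp\big(-d^{11/10-o(1)}\big).
\]
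By a union bound we can fix $u$ such that $h$ is balanced, $|u|\le2\sqrt n$, and $J_v(u)\ge\EE_uJ_v-\delta$ for all $v\in\mathcal V$.

For this $u$, the function $F$ is $d^{2+o(1)}$-Lipschitz. Moving $v$ by $d^{-4}$ therefore changes both $J_v(u)$ and $\arcsin e^{-k|v|^2/d}$ by $O(1/d)$. Thus, for every $v$ in the ball,
\[
\PP[h(X+v)=h(X)]\ge\frac12+\frac1\pi\arcsin e^{-k|v|^2/d}-d^{-1/11}.
\]
Since $k\le8\ln d/\ln\ln d$ for large $d$, the theorem follows.
\end{proof}

\end{document}
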